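\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,compress]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\ub}{\mathbf{u}}
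\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Mb}{\mathbf{M}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Variance-Aware Bound for\\
Off-Policy Evaluation with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit \texttt{VA-OPE}, the variance-weighted algorithm of Min, Wang, Zhou and Gu for
off-policy evaluation (OPE) in linear Markov decision processes (MDPs). We give a short,
self-contained proof of its error bound, in which the only concentration result taken from
the literature is the scalar Bernstein inequality. The proof rests on two one-sided
comparisons for the estimated variances, each valid up to a constant factor. These make a
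convergence analysis of the weights unnecessary and reduce each stage of the algorithm to
three applications of one lemma on ridge regression. For the same algorithm and assumptions,
the argument also removes the lower-order terms from the bound and reduces the required
sample size to $\tilde{\mathcal O}(dH^4/\kappa)$ per stage, where $d$ is the feature
dimension, $H$ the horizon and $\kappa$ the coverage parameter.
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) draws conclusions about decision rules from data
collected in advance. One of its basic tasks is \emph{off-policy evaluation} (OPE):
estimating the value of a target policy $\pi$ from transitions generated by another policy
$\bar\pi$. For linear MDPs \citep{yang2019,jin2020}, \citet{duan2020} analyzed Fitted
Q-Iteration and obtained an error bound that scales with the range of the value functions.
\citet{min2021} then introduced \texttt{VA-OPE}, which divides each squared Bellman residual
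by an estimated conditional variance. They proved that with $K$ samples per stage its error
is $\tilde{\mathcal O}(\sum_h\|\vb_h^\pi\|_{\bLambda_h^{-1}}/\sqrt K)$. Here $\vb_h^\pi$ is
the mean feature under $\pi$, and $\bLambda_h$ is a variance-weighted second moment matrix
under $\bar\pi$.

The proof of that result is long, because the weights depend on estimated value functions,
which in turn depend on other weights. It first establishes a uniform convergence rate for
the value functions, using covering numbers and two self-normalized martingale inequalities.
A second pass carries this rate over to the weights, the weighted covariance matrices and
their inverses, using Freedman's inequality, matrix concentration and perturbation bounds.
However, the theorem determines its leading term only up to a universal constant, so one may
hope that weights of constant accuracy are enough. We show that they are.

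This paper makes the following contributions.
\begin{itemize}
\item We prove the main theorem of \citet{min2021} by a single backward pass over the
stages. The pass maintains only that the estimated value function is within $1/2$ of the
true one. None of the tools listed above is used, and no lemma of \citet{min2021} is assumed.
\item The resulting statement is stronger. Its terms of order $K^{-3/4}$ and $K^{-1}$
disappear, the constants are explicit, and the sample size requirement drops from at least
order $d^3H^6/\kappa^2$ to $dH^4/\kappa$, up to logarithms.
\end{itemize}

\noindent\textbf{Notation.}
Vectors and matrices are in boldface, and $[n]=\{1,\dots,n\}$. We write $\|\cdot\|_2$,
$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$ for the Euclidean, operator, Frobenius and
supremum norms. Further, $\|\ub\|_{\Ab}=(\ub^\top\Ab\ub)^{1/2}$, and $\preceq$ is the
positive semidefinite order. Clipping is denoted by $[z]_{[0,b]}=\min\{\max\{z,0\},b\}$.
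The symbol $\tilde{\mathcal O}$ suppresses constants and logarithms.

\section{Preliminaries}

The setting is that of \citet{min2021}.

\subsection{Markov Decision Processes}

An episodic MDP with horizon $H$ has transition kernels $\PP_h(\cdot|s,a)$ and mean rewards
$r_h(s,a)\in[0,1]$ for $h\in[H]$. For a bounded function $f$ of the state, let
$[\PP_hf](s,a)$ and $[\VV_hf](s,a)$ be the mean and variance of $f(s')$ when
$s'\sim\PP_h(\cdot|s,a)$. The value functions of a policy $\pi$ are determined by
$V^\pi_{H+1}=0$ and the Bellman equations
\begin{align}\label{eq:bellman}
Q_h^\pi=r_h+\PP_hV_{h+1}^\pi,\qquad V_h^\pi(s)=\EE_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a).
\end{align}
In particular, $0\le V_{h+1}^\pi\le H-h$.

\begin{assumption}[Linear MDP]\label{ass:linear}
There are a known feature map $\bphi(s,a)\in\RR^d$, vectors $\bgamma_h\in\RR^d$ and
$\RR^d$-valued measures $\bmu_h$ such that
\[
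\PP_h(\cdot|s,a)=\langle\bphi(s,a),\bmu_h(\cdot)\rangle,\qquad
r_h(s,a)=\langle\bphi(s,a),\bgamma_h\rangle .
\]
They satisfy $\|\bphi(s,a)\|_2\le1$, $\|\bgamma_h\|_2\le1$ and
$\|\int f\,\diff\bmu_h\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$. The observed reward
is $r_h(s,a)+\epsilon$. Given $(s,a)$, the noise $\epsilon$ has mean zero, is independent of
the next state, and satisfies $|\epsilon|\le1$.
\end{assumption}

\subsection{Off-policy Evaluation}

The quantity to be estimated is $v_1^\pi=\EE_{s\sim\xi_1}V_1^\pi(s)$, where the initial
distribution $\xi_1$ and the target policy $\pi$ are known. Let $\nu_h$ be the law of
$(s_h,a_h)$ under the behavior policy $\bar\pi$. Define
\begin{gather*}
\vb_h^\pi=\EE_\pi[\bphi(s_h,a_h)],\qquad
\sigma_h^2=\max\{1,\VV_hV_{h+1}^\pi\}+1,\\
\bSigma_h=\EE_{\nu_h}[\bphi\bphi^\top],\qquad
\bLambda_h=\EE_{\nu_h}[\sigma_h^{-2}\bphi\bphi^\top],\qquad
\iota_h=\lambda_{\min}(\bLambda_h).
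\end{gather*}

\begin{assumption}[Coverage]\label{ass:cover}
$\kappa:=\min_{h\in[H]}\lambda_{\min}(\bSigma_h)>0$.
\end{assumption}

Taking traces shows that $\kappa\le1/d$ and $\iota_h\le1/(2d)$.

\begin{assumption}[Stage-sampling data]\label{ass:data}
The data at stage $h$ are split into two sets $\cD_h$ and $\check\cD_h$. Each contains $K$
tuples $(s,a,r,s')$ with $(s,a)\sim\nu_h$, $r=r_h(s,a)+\epsilon$ and
$s'\sim\PP_h(\cdot|s,a)$. All $2HK$ tuples are independent.
\end{assumption}

\section{Algorithm}\label{sec:alg}

We recall \texttt{VA-OPE} \citep[Algorithm 1]{min2021} with regularization parameter
$\lambda=1$, the value used in its guarantee. For data $(\xb_k,y_k)_{k\in[K]}$, the
\emph{ridge estimate} is
\begin{align}\label{eq:ridge}
\Big(\Ib+\sum_{k=1}^K\xb_k\xb_k^\top\Big)^{-1}\sum_{k=1}^K\xb_ky_k .
\end{align}
Starting from $\hat V_{H+1}^\pi=0$, the algorithm performs the following two operations for
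$h=H,\dots,1$, with $f=\hat V_{h+1}^\pi$.

\paragraph{Variance estimator.}
On $\check\cD_h$, let $\hat\btheta_h$ and $\hat\bbeta_h$ be the ridge estimates with
covariate $\bphi(s,a)$ and responses $f(s')$ and $f(s')^2$, respectively. Set
\[
\hat\VV_hf=\big[\bphi^\top\hat\bbeta_h\big]_{[0,(H-h+1)^2]}
-\Big(\big[\bphi^\top\hat\btheta_h\big]_{[0,H-h+1]}\Big)^2,
\qquad \hat\sigma_h^2=\max\{1,\hat\VV_hf\}+1 .
\]
By construction, $2\le\hat\sigma_h^2\le2H^2$.

\paragraph{Weighted ridge regression.}
On $\cD_h$, let $\hat\wb_h^\pi$ be the ridge estimate with
\begin{align}\label{eq:weighted}
\xb=\bphi(s,a)/\hat\sigma_h(s,a),\qquad y=(r+f(s'))/\hat\sigma_h(s,a).
\end{align}
Set $\hat Q_h^\pi=\bphi^\top\hat\wb_h^\pi$ and
$\hat V_h^\pi(s)=\EE_{a\sim\pi_h(\cdot|s)}\hat Q_h^\pi(s,a)$.

\paragraph{Final estimator.}
The output is $\hat v_1^\pi=\EE_{s\sim\xi_1}\hat V_1^\pi(s)$.

\section{Theoretical Results}

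We first state the error bound and then describe the three lemmas behind it.

\subsection{OPE Error Bound}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:linear}--\ref{ass:data} hold, let $\delta\in(0,1)$, and suppose that
\begin{align}\label{eq:K}
K\ge 2304\,\frac{dH^4}{\kappa}\log\frac{16d^2H}{\delta}.
\end{align}
Then, with probability at least $1-\delta$,
\[
|v_1^\pi-\hat v_1^\pi|\le
6\bigg[\sum_{h=1}^H\|\vb_h^\pi\|_{\bLambda_h^{-1}}\bigg]\sqrt{\frac{\log(16H/\delta)}{K}} .
\]
\end{theorem}

To state the original theorem, put $L=\log(dH^2K/(\kappa\delta))$ and, as in \citet{min2021},
\begin{gather*}
C_{h,2}=\sum_{i=h}^H\frac{H-h+1}{\sqrt{2\iota_h}},\qquad
C_{h,3}=\frac{(H-h+1)^2}{2},\qquad
C_{h,4}=\big(\|\bLambda_h\|\,\|\bLambda_h^{-1}\|\big)^{1/2},\\
C_3=\max\bigg\{\max_h\frac{C_{h,3}C_{h,2}^2}{8\iota_h^2},\ \frac{H^4}{\kappa^2},\
\frac{H^2}{\kappa^2}\max_h\frac{C_{h,3}}2\max_h\frac{C_{h,3}}{\iota_h}\bigg\},\\
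C_4=\sum_{h=1}^H\sqrt{C_{h,4}C_{h,2}\frac{(H-h+1)dL}{4\iota_h}}\;
\|\vb_h^\pi\|_{\bLambda_h^{-1}} .
\end{gather*}

\begin{corollary}[Theorem 4.1 of \citet{min2021}]\label{cor:original}
There is a universal constant $C$ with the following property. Under Assumptions
\ref{ass:linear}--\ref{ass:data}, if $K\ge CC_3d^2L^2$, then with probability at least
$1-\delta$,
\[
|v_1^\pi-\hat v_1^\pi|\le
C\bigg[\sum_{h=1}^H\|\vb_h^\pi\|_{\bLambda_h^{-1}}\bigg]\sqrt{\frac{\log(16H/\delta)}{K}}
+CC_4\log\frac{16H}{\delta}\Big(\frac1{K^{3/4}}+\frac1K\Big).
\]
\end{corollary}

Both results are proved in Appendix \ref{app:main}.

\begin{remark}
The corollary uses only $C_3\ge H^4/\kappa^2$ and $C_4\ge0$. The last entry of $C_3$ is at
least $H^6/(8\kappa^2\iota_1)\ge dH^6/(4\kappa^2)$, which gives the comparison of sample
sizes in the introduction. Appendix \ref{app:general} treats the version of the algorithm
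with adjustable constants in $\hat\sigma_h$.
\end{remark}

\subsection{Overview of the Proof Technique}

We measure the error of stage $h$ against the vector that its regression actually targets:
\[
\eb_h=\hat\wb_h^\pi-\Big(\bgamma_h+\int\hat V_{h+1}^\pi\,\diff\bmu_h\Big).
\]
The usual telescoping argument (Appendix \ref{app:decomp}) shows how these errors add up.

\begin{lemma}[Error decomposition]\label{lem:decomp}
For every realization of the data and every $h\in[H+1]$,
\[
\|\hat V_h^\pi-V_h^\pi\|_\infty\le\sum_{i=h}^H\|\eb_i\|_2,
\qquad\text{and}\qquad
\hat v_1^\pi-v_1^\pi=\sum_{i=1}^H(\vb_i^\pi)^\top\eb_i .
\]
\end{lemma}

We therefore need to bound $\eb_h$ in norm and in one fixed direction. The next lemma, proved
in Appendix \ref{app:aux}, provides both bounds for a generic regression.

\begin{lemma}[Ridge regression]\label{lem:ridge}
Fix $\wb,\ub\in\RR^d$, $B,g>0$ and $t\ge1$, and let $\ell=t+2\log d$. Let $\hat\wb$ be the
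ridge estimate \eqref{eq:ridge} from $K$ independent copies of $(\xb,y)$, where
$y=\xb^\top\wb+\zeta$ and, almost surely,
\[
\EE[\zeta|\xb]=0,\qquad \EE[\zeta^2|\xb]\le2,\qquad
\max\big\{\|\xb\|_2,\ \|\zeta\xb\|_2,\ \|\wb\|_2/\sqrt d\big\}\le B .
\]
Suppose that $\Gb:=\EE[\xb\xb^\top]\succeq g\Ib$ and $Kg\ge16B^2d\ell$. Then each of the
following holds with probability at least $1-4e^{-t}$:
\[
\textnormal{(a)}\ \ |\ub^\top(\hat\wb-\wb)|\le4\|\ub\|_{\Gb^{-1}}\sqrt{t/K},\qquad\quad
\textnormal{(b)}\ \ \|\hat\wb-\wb\|_2\le4\sqrt{d\ell/(gK)} .
\]
\end{lemma}

Once the later stages are fixed, so is $f=\hat V_{h+1}^\pi$, and Lemma \ref{lem:ridge} applies
to the regressions of stage $h$. All we need to know about the weights is that, pointwise,
\begin{align}\label{eq:sandwich}
\VV_hf\ \le\ \hat\sigma_h^2\ \le\ 2\sigma_h^2 .
\end{align}
The left inequality bounds the noise variance in \eqref{eq:weighted} by a constant. The right
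inequality gives $\EE[\xb\xb^\top]\succeq\bLambda_h/2$, which replaces all perturbation
analysis of the weighted covariance matrix. Neither inequality requires $f$ to converge to
$V_{h+1}^\pi$; a fixed accuracy suffices.

\begin{lemma}[One stage]\label{lem:stage}
Under the hypotheses of Theorem \ref{thm:main}, fix $h\in[H]$ and condition on the data of
stages $h+1,\dots,H$. If $\|\hat V_{h+1}^\pi-V_{h+1}^\pi\|_\infty\le1/2$, then the event
\[
\cE_h=\bigg\{\|\eb_h\|_2\le\frac1{2H}\quad\text{and}\quad
|(\vb_h^\pi)^\top\eb_h|\le6\|\vb_h^\pi\|_{\bLambda_h^{-1}}
\sqrt{\frac{\log(16H/\delta)}K}\bigg\}
\]
has conditional probability at least $1-\delta/H$.
\end{lemma}

The first half of $\cE_h$ keeps the hypothesis of this lemma true at earlier stages. The
second half is the $h$-th summand of the final bound.

\section{Related Work}

\textbf{Off-policy evaluation.}
The closest work is \citet{min2021}, whose proof is the only earlier proof of
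Corollary~\ref{cor:original} that we know. The algorithm and the bound are theirs. So are the
ideas of controlling the supremum norm backward in $h$ and of conditioning on later stages,
which they use in two separate passes. Lemma~\ref{lem:decomp} is a regrouping of their error
decomposition. Their covering argument also gives an auxiliary uniform convergence theorem for
data made of whole trajectories. We do not reprove that result; their main theorem assumes
stage sampling and does not need it. Unweighted fitted Q-evaluation is analyzed in
\citet{duan2020,hao2021,zhang2022}. \citet{li2026} give an elementary fixed-design analysis of
a method that includes linear fitted Q-evaluation. Their main bound scales with the range of
the values and requires weights that do not depend on later stages, so it does not apply to
\texttt{VA-OPE}.

\paragraph{Variance-weighted regression.}
\citet{zhou2021} used variance weights in online RL, and \citet{yin2022,xiong2023} used them
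for offline policy optimization. \citet{xiong2023} handle trajectory data with a different
algorithm, at sample sizes of order $d^2H^6/\kappa$ and with a factor $\sqrt d$ in the leading
term. The principle that a coarse value estimate yields an adequate variance estimate is known
from RL with a generative model \citep{sidford2018}, and \citet{kitamura2023} apply it to
weighted regression in linear MDPs. Lemma~\ref{lem:ridge} follows a standard plan for random
design regression: condition on the covariates, then compare the empirical and population
second moments \citep{hsu2012}. Our contribution is to show that \eqref{eq:sandwich} can be
maintained along the unmodified \texttt{VA-OPE} recursion, and that it is enough for the full
theorem.

\section{Conclusion and Future Work}

The guarantee for \texttt{VA-OPE} follows from a constant-factor comparison of variances and
one regression lemma. This route is shorter than the original and gives a stronger statement.
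Our argument relies on independence across stages and on the sample split. It would be
interesting to find a comparably short proof without them, and to determine whether
$dH^4/\kappa$ is the right sample size threshold.

\appendix

\section{Proof of OPE Convergence}\label{app:main}

\subsection{Proof of Lemma \ref{lem:stage}}

Let $t=\log(16H/\delta)$ and $\ell=t+2\log d$. Condition \eqref{eq:K} says that
\[
\alpha:=4\sqrt{\frac{d\ell}{\kappa K}}\le\frac1{12H^2}.
\]
After the conditioning, $f=\hat V_{h+1}^\pi$ is a fixed function, and by
Assumption~\ref{ass:data} the joint law of $\cD_h$ and $\check\cD_h$ is unchanged. Write
$n=H-h+1$. The hypothesis on $f$ gives $f\ge-1/2$ and $|f|\le n\le H$.

\paragraph{Step 1: Estimating the variance.}
For $j=1,2$, apply Lemma \ref{lem:ridge}(b) to $\check\cD_h$ with
\[
\xb=\bphi(s,a),\qquad y=(f(s')/H)^j,\qquad \wb=\int(f/H)^j\,\diff\bmu_h .
\]
Assumption \ref{ass:linear} gives $\EE[y|s,a]=\xb^\top\wb$ and $\|\wb\|_2\le\sqrt d$. Since
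$|y|\le1$, the hypotheses hold with $B=2$ and $g=\kappa$; the size condition
$K\kappa\ge64d\ell$ follows from \eqref{eq:K}. The two ridge estimates are $\hat\btheta_h/H$
and $\hat\bbeta_h/H^2$. Hence, with probability at least $1-8e^{-t}$,
\begin{align}\label{eq:moments}
\|\bphi^\top\hat\btheta_h-\PP_hf\|_\infty\le H\alpha,\qquad
\|\bphi^\top\hat\bbeta_h-\PP_hf^2\|_\infty\le H^2\alpha .
\end{align}
Clipping to $[0,n^2]$ is $1$-Lipschitz and leaves $\PP_hf^2$ unchanged. The map
$p\mapsto([p]_{[0,n]})^2$ is $2H$-Lipschitz, and it differs from $p^2$ by at most $1/4$ at
$p=\PP_hf\in[-1/2,n]$. So \eqref{eq:moments} implies
\begin{align}\label{eq:var}
\|\hat\VV_hf-\VV_hf\|_\infty\le H^2\alpha+2H^2\alpha+\tfrac14\le\tfrac12 .
\end{align}

\paragraph{Step 2: Comparing the weights.}
We deduce \eqref{eq:sandwich} from \eqref{eq:var}. First,
$\hat\sigma_h^2\ge\hat\VV_hf+1\ge\VV_hf$. Second, since $\Var(X+Y)\le2\Var X+2\Var Y$,
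\[
\hat\VV_hf\le\VV_hf+\tfrac12
\le2\VV_hV_{h+1}^\pi+2\|f-V_{h+1}^\pi\|_\infty^2+\tfrac12
\le2\VV_hV_{h+1}^\pi+1 .
\]
Therefore $\hat\sigma_h^2\le2\VV_hV_{h+1}^\pi+2\le2\sigma_h^2$.

\paragraph{Step 3: The weighted regression.}
Condition also on a realization of $\check\cD_h$ that satisfies \eqref{eq:moments}. This fixes
$\hat\sigma_h$ and does not affect the law of $\cD_h$. The pair \eqref{eq:weighted} satisfies
$y=\xb^\top\wb+\zeta$ with
\[
\wb=\bgamma_h+\int f\,\diff\bmu_h,\qquad
\zeta=\frac{\epsilon+f(s')-[\PP_hf](s,a)}{\hat\sigma_h(s,a)},
\]
and $\hat\wb_h^\pi-\wb=\eb_h$. We have $\EE[\zeta|s,a]=0$, and the left half of
\eqref{eq:sandwich} gives
\[
\EE[\zeta^2|s,a]=\frac{\Var(\epsilon|s,a)+[\VV_hf](s,a)}{\hat\sigma_h^2(s,a)}\le2 .
\]
Both facts persist when we condition on $\xb$, which is a function of $(s,a)$. As
$\|\xb\|_2\le1$, $\|\zeta\xb\|_2\le1+2H$ and $\|\wb\|_2\le1+H\sqrt d$, we may take $B=3H$.
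The bound $\hat\sigma_h^2\le2H^2$ and the right half of \eqref{eq:sandwich} show that
$\Gb=\EE_{\nu_h}[\hat\sigma_h^{-2}\bphi\bphi^\top]$ satisfies
\[
\Gb\succeq\frac{\kappa}{2H^2}\Ib\qquad\text{and}\qquad\Gb\succeq\frac12\bLambda_h .
\]
With $g=\kappa/(2H^2)$, the size condition of Lemma \ref{lem:ridge} is
$K\ge288dH^4\ell/\kappa$, which follows from \eqref{eq:K}. Parts (b) and (a) of that lemma
give, with probability at least $1-8e^{-t}$,
\[
\|\eb_h\|_2\le\sqrt2H\alpha\le\frac1{2H},\qquad
|(\vb_h^\pi)^\top\eb_h|\le4\sqrt2\,\|\vb_h^\pi\|_{\bLambda_h^{-1}}\sqrt{t/K}.
\]
Since $4\sqrt2\le6$, the event $\cE_h$ then holds. Steps 1 and 3 together fail with
probability at most $16e^{-t}=\delta/H$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The event $\bigcap_{i>h}\cE_i$ depends only on the data of stages $h+1,\dots,H$. On this
event, Lemma~\ref{lem:decomp} gives
$\|\hat V_{h+1}^\pi-V_{h+1}^\pi\|_\infty\le(H-h)/(2H)\le1/2$. By Lemma~\ref{lem:stage}, the
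probability that $h$ is the largest index for which $\cE_h$ fails is therefore at most
$\delta/H$. Summing over $h$, all the events $\cE_h$ hold with probability at least
$1-\delta$. In that case the identity $\hat v_1^\pi-v_1^\pi=\sum_h(\vb_h^\pi)^\top\eb_h$ gives
the claimed bound. \qed

\subsection{Proof of Corollary \ref{cor:original}}

Take $C=9\cdot2304$. If $L\ge\log2$, then
\[
\log(16d^2H/\delta)\le4\log2+2L\le6L\le9L^2 .
\]
Also $C_3d^2\ge d^2H^4/\kappa^2\ge dH^4/\kappa$. Thus \eqref{eq:K} holds and
Theorem~\ref{thm:main} applies.

If $L<\log2$, then $d=H=K=1$ and $\hat\sigma_1^2=2$. Let $\phi$ and $\epsilon$ be the feature
and noise of the one sample in $\cD_1$. Then
$|\eb_1|=|\phi\epsilon/2-\bgamma_1|/(1+\phi^2/2)\le3/2$. As $\bLambda_1\le1$, we get
$|v_1^\pi-\hat v_1^\pi|\le\frac32\|\vb_1^\pi\|_{\bLambda_1^{-1}}$ almost surely, which is
within the claimed bound. \qed

\section{Proof of Error Decomposition}\label{app:decomp}

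\begin{proof}[Proof of Lemma \ref{lem:decomp}]
By Assumption \ref{ass:linear}, $\bphi^\top\eb_h=\hat Q_h^\pi-r_h-\PP_h\hat V_{h+1}^\pi$.
Combining this with \eqref{eq:bellman} yields
\[
\hat Q_h^\pi-Q_h^\pi=\bphi^\top\eb_h+\PP_h(\hat V_{h+1}^\pi-V_{h+1}^\pi).
\]
Average over $a\sim\pi_h(\cdot|s)$ and iterate up to stage $H+1$, where both value functions
vanish. With the data held fixed, we obtain
\[
\hat V_h^\pi(s)-V_h^\pi(s)=\sum_{i=h}^H\EE_\pi[\bphi(s_i,a_i)\mid s_h=s]^\top\eb_i .
\]
The first claim follows from $\|\bphi\|_2\le1$. For the second, take $h=1$ and integrate
against $\xi_1$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Concentration Inequality}

\begin{lemma}[Bernstein's inequality; {\citealp[Theorem 2.10]{blm2013}}]\label{lem:bernstein}
Let $X_1,\dots,X_K$ be independent real random variables with mean zero, $|X_k|\le b$ and
$\sum_k\EE X_k^2\le v$. For every $\tau>0$, with probability at least $1-2e^{-\tau}$,
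\[
\Big|\sum_kX_k\Big|\le\sqrt{2v\tau}+b\tau/3 .
\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:ridge}}

Let $\Ab=\Ib+\sum_k\xb_k\xb_k^\top$.

\paragraph{The covariates.}
Put $\zb=\Gb^{-1/2}\xb$ and $b=B^2/g$. Then $\EE[\zb\zb^\top]=\Ib$, $\|\zb\|_2^2\le b$ and
$K\ge16bd\ell$. Apply Lemma \ref{lem:bernstein} to each entry of
$\Mb=\sum_k(\zb_k\zb_k^\top-\Ib)$. With probability at least $1-2d^2e^{-\ell}=1-2e^{-t}$,
\[
|M_{ij}|\le\sqrt{2K\ell\,\EE[z_i^2z_j^2]}+2b\ell/3\qquad\text{for all }i,j\in[d].
\]
Since $\sum_{i,j}\EE[z_i^2z_j^2]=\EE\|\zb\|_2^4\le bd$, the triangle inequality for the
Frobenius norm gives
\[
\|\Mb\|\le\|\Mb\|_F\le\sqrt{2Kbd\ell}+\tfrac23bd\ell
\le\Big(\frac1{\sqrt8}+\frac1{24}\Big)K\le\frac K2 .
\]
On this event, $\Ab\succeq\Gb^{1/2}(K\Ib+\Mb)\Gb^{1/2}\succeq K\Gb/2$.

\paragraph{The noise.}
Condition on covariates for which $\Ab\succeq K\Gb/2$. For any fixed $\ub$, \eqref{eq:ridge}
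gives
\[
\ub^\top(\hat\wb-\wb)=\sum_k\ub^\top\Ab^{-1}\xb_k\zeta_k-\ub^\top\Ab^{-1}\wb .
\]
We have $\|\Ab^{-1}\|\le2/(Kg)\le1/(8B^2d\ell)$. By the Cauchy--Schwarz inequality,
\[
|\ub^\top\Ab^{-1}\pb|\le\|\ub\|_{\Ab^{-1}}/\sqrt{8\ell}
\qquad\text{whenever }\|\pb\|_2\le B\sqrt d .
\]
This covers both $\pb=\wb$ and $\pb=\zeta_k\xb_k$. The terms of the sum are independent and
centered, and their variances add up to at most
$2\ub^\top\Ab^{-1}(\Ab-\Ib)\Ab^{-1}\ub\le2\|\ub\|_{\Ab^{-1}}^2$. For $1\le\tau\le\ell$,
Lemma~\ref{lem:bernstein} therefore shows that, with probability at least $1-2e^{-\tau}$,
\[
|\ub^\top(\hat\wb-\wb)|
\le\Big(2\sqrt\tau+\frac{\tau/3+1}{\sqrt{8\ell}}\Big)\|\ub\|_{\Ab^{-1}}
\le\frac52\sqrt\tau\,\|\ub\|_{\Ab^{-1}}
\le4\|\ub\|_{\Gb^{-1}}\sqrt{\tau/K}.
\]
For (a), take $\tau=t$. For (b), take $\tau=\ell$ and let $\ub$ run over the $d$ coordinate
vectors, each of which has $\|\ub\|_{\Gb^{-1}}\le g^{-1/2}$. The union bound costs
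$2de^{-\ell}\le2e^{-t}$. In either case, adding the failure probability $2e^{-t}$ for the
covariates gives $4e^{-t}$. \qed

\section{The General Form of the Algorithm}\label{app:general}

In their appendix, \citet{min2021} also allow parameters $0<\eta_h\le(H-h+1)^2$ and
$0<\sigma_r\le1$, and set
\[
\hat\sigma_h^2=\max\{\eta_h,\hat\VV_h\hat V_{h+1}^\pi\}+\sigma_r^2,\qquad
\sigma_h^2=\max\{\eta_h,\VV_hV_{h+1}^\pi\}+\sigma_r^2,
\]
with $\bLambda_h$ redefined accordingly. Their analysis takes the reward noise to have
variance at most $\sigma_r^2$.

\begin{theorem}\label{thm:general}
Suppose in addition that $\Var(\epsilon|s,a)\le\eta_h+\sigma_r^2$ at each stage $h$. Then
Theorem \ref{thm:main} holds for this version, with the right side of \eqref{eq:K} divided by
$\sigma_r^4$.
\end{theorem}

\begin{proof}
Now $\alpha\le\sigma_r^2/(12H^2)$. In Lemma \ref{lem:stage}, replace $1/2$ by $\sigma_r/2$ and
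$1/(2H)$ by $\sigma_r/(2H)$. Its proof changes as follows.

In Step 1, $f\ge-\sigma_r/2$, so the bound \eqref{eq:var} becomes
$3H^2\alpha+\sigma_r^2/4\le\sigma_r^2/2$.

In Step 2, $\hat\sigma_h^2\ge\hat\VV_hf+\sigma_r^2\ge\VV_hf$ and
$\hat\VV_hf\le2\VV_hV_{h+1}^\pi+\sigma_r^2$. These again give \eqref{eq:sandwich}.

In Step 3, $\eta_h+\sigma_r^2\le\hat\sigma_h^2\le2H^2$. Hence $\EE[\zeta^2|s,a]\le2$ still
holds, and we may take $B=3H/\sigma_r^2$ with the same $g$. The size condition becomes
$K\ge288dH^4\ell/(\sigma_r^4\kappa)$, which is satisfied, and
$\sqrt2H\alpha\le\sigma_r/(2H)$.

The final summation over stages is the same.
\end{proof}

The general theorem of \citet[Theorem D.1]{min2021} requires
$K\ge Cd^2H^4L^2/(\sigma_r^4\kappa^2)$, among other conditions. For $K\ge2$ we have
$L\ge\log2$, so that theorem follows from Theorem \ref{thm:general} by the computation in the
proof of Corollary~\ref{cor:original}.

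\end{document}
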